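# Three Constraints Are Necessary and Sufficient for Cycling Multipliers to Coordinate a Team over Stochastic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In state-augmented multi-agent reinforcement learning, each agent acts on its own observation and on a gossiped copy of the Lagrange multipliers. The multipliers are meant to cycle, so that the team alternates among joint behaviors. We determine what this mechanism can achieve when policies are Lipschitz in the multipliers and dual updates are slow. The descent condition behind the existing guarantee makes no use of cycling: whenever it holds, one frozen multiplier is already feasible. Nevertheless, with three or more constraints, cycling closes the duality gap of product policies. For finite models with coupled dynamics, we construct a Lipschitz policy that is almost surely feasible from every initial condition, for any thresholds strictly inside the dual region. It uses no shared randomness and no rollout counter. With two constraints, a topological obstruction prevents such policies from sustaining anything beyond what a frozen policy achieves. In assignment problems, cycling recovers the interior of the centralized capacity region, whereas frozen policies guarantee exactly three quarters of it in the worst case.

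## I. Introduction

Constrained Reinforcement Learning (CRL) expresses conflicting requirements as thresholds on average rewards. For a single agent, the resulting problem has no duality gap [2]. However, a Lagrangian maximizer need not be feasible. State augmentation [3] addresses this by feeding the multipliers to the policy and continuing to update them during execution.

Teams face a further difficulty. Agents that randomize independently attain a nonconvex set of reward vectors, and strong duality fails [4], [5]. The missing vectors are obtained by switching between joint behaviors in unison. This can be arranged with a common schedule, or with discontinuous decision rules applied to identical copies of the multipliers, as in correlated scheduling [6].

Agorio et al. [1], extending [7], propose to obtain the switching from the multipliers alone, even when the network is too unreliable to keep the copies identical. Agents gossip binary rewards over a stochastic graph, and a contraction in the dual update keeps their copies close. Lipschitz policies then absorb the remaining disagreement. For $N$ agents and coverage thresholds with $\|c\|_1\le N-1$, they state almost sure approximate feasibility, assuming a policy that is both Lipschitz and nearly optimal for the Lagrangian. Amaya-Corredor et al. [8] use similar assumptions for separable dynamics and additive rewards. Their violation bound presumes that the policy at the optimal multiplier is feasible.

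These works leave the basic question open. Can cycling multipliers, read through continuous policies, achieve anything that a fixed policy without communication cannot? If so, how much?

We answer both questions in the limit of slow dual updates. First, the descent condition used in [1] implies that a fixed policy is already feasible (Proposition 1). Second, with at least three constraints, the execution algorithm of [1] attains the entire interior of the dual region (Theorem 1 and Corollary 1). The policy confines the multipliers to thin tubes around limit cycles, and one policy serves a whole compact family of thresholds. Third, with two constraints the algorithm cannot sustain any part of the duality gap.

Several ingredients come from elsewhere. Topological obstructions to assignment from inexact common data appear in multi-player bandits [9], [10]. Brockett's obstruction to continuous feedback [11] was extended by Kvalheim and Koditschek [12] to sets of nonzero Euler characteristic, which leaves periodic orbits available. Our cycles start from the loop construction of convex integration [13]. Our global argument compares the costs of rare events, in the manner of Freidlin and Wentzell [14].

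Section II gives the model, and Section III describes the algorithm and the limits of the descent condition. Section IV states and proves the main theorem. Section V applies it to assignment, and Section VI concludes. Auxiliary proofs are in the Appendix.

## II. Problem Formulation

A team of $N$ agents controls a finite Markov decision process with transition probabilities $\mathbb P(S_{t+1}\mid S_t,A_t)$. Agent $n$ sees $S_t^n$, a function of $S_t$, and selects the component $A_t^n$ of $A_t$. The dynamics may be coupled. Agent $n$ also senses bits $r^n(S_t)\in\{0,1\}^M$, and the team's reward is

$$r(S_t)=\max_{n}r^n(S_t).$$

Maxima, inequalities and the positive part $[\cdot]_+$ are taken componentwise.

Agents communicate over a connected graph $G$. At each time, each edge is present with probability $p>0$, independently of everything else.

Let $\Theta$ be the set of stationary product policies $\theta=(\theta^1,\dots,\theta^N)$ with all probabilities $\theta^n(A^n\mid S^n)$ positive. We identify it with a bounded open convex subset of $\mathbb R^d$. Let $\Theta_\xi$ be the compact convex subset on which all probabilities are at least $\xi$.

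**Assumption 1** (Single recurrent class). Under uniformly random actions, $S_t$ has one recurrent class.

Every $\theta\in\Theta$ then has a unique stationary distribution, which is rational in $\theta$ by Cramer's rule. The value

$$V(\theta)=\lim_{T\to\infty}\frac1T\,\mathbb E_\theta\sum_{t<T}r(S_t)$$

is therefore rational and has no poles in $\Theta$.

**Assumption 2** (Non-redundant rewards). The set $V(\Theta)$ lies in no affine hyperplane.

Write $\mathcal C=\operatorname{conv}V(\Theta)$. The *frozen region* and the *dual region* are

$$\mathcal R_F=\overline{V(\Theta)}-\mathbb R^M_+,\qquad \mathcal R_D=\overline{\mathcal C}-\mathbb R^M_+ .$$

Thresholds in $\mathcal R_F$ can be met, to any accuracy, by a fixed policy with no communication. By separation, $c\in\mathcal R_D$ exactly when $\sup_\theta\lambda^\top(V(\theta)-c)\ge0$ for all $\lambda\ge0$. Thus $\mathcal R_D\setminus\mathcal R_F$ is the duality gap.

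**Example 1.** Two agents each choose their next location in $\{1,2\}$. Reward $m$ is one when both are at location $m$. If agent $n$ spends a fraction $q_n$ of its time at location 1, then $V=(q_1q_2,(1-q_1)(1-q_2))$. Cauchy–Schwarz gives $\sqrt{V_1}+\sqrt{V_2}\le1$. Hence $c=(0.4,0.4)$ lies outside $\mathcal R_F$, although it is interior to $\mathcal R_D$.

## III. Online Execution and Frozen Multipliers

### A. Online Execution

A *Lipschitz policy* is a Lipschitz map $\Phi=(\Phi^1,\dots,\Phi^N):[0,1]^M\to\Theta$. Fix thresholds $c\in[0,1]^M$, a step size $\alpha\in(0,1)$ and a rollout length $T_0$.

**Algorithm 1.** In rollout $k$, which covers the times $kT_0\le t<(k+1)T_0$, agent $n$ does the following.

1. It acts according to $\Phi^n(\lambda_k^n)$, where $\lambda^n_k$ is its copy of the multipliers.
2. At each time $t$ it records the estimate $r^n(S_t)$ of the current reward. It replaces its estimate of each earlier reward of the rollout by the maximum of the estimates that it and its current neighbors held at time $t-1$.
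3. At the end of the rollout it averages its $T_0$ estimates into $\hat r_k^n$ and sets

$$\lambda^n_{k+1}=\big[(1-\alpha)\lambda^n_k+\alpha(c-\hat r^n_k)\big]_+ .$$

This is Algorithm 2 of [1], with the step size equal to the contraction parameter. Any other fixed ratio between them only rescales the multipliers.

Let $\bar r_k$ be the true average reward of rollout $k$. The reference multiplier, which no agent observes, follows

$$\lambda_{k+1}=\big[(1-\alpha)\lambda_k+\alpha(c-\bar r_k)\big]_+ .\tag{1}$$

All multipliers start at arbitrary, possibly different, points of $[0,1]^M$, and they remain in this cube. Dropping the projection in (1) and summing gives

$$\frac1J\sum_{i=k}^{k+J-1}\bar r_i\ \ge\ c-\frac1J\sum_{i=k}^{k+J-1}\lambda_i-\frac{\lambda_{k+J}}{\alpha J}.\tag{2}$$

While the multipliers are small, the constraints therefore nearly hold over every window of at least $1/\alpha$ rollouts. For a tolerance $\epsilon$, we measure failure by the *violation frequency*

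$$\phi_K=\frac1K\,\#\{k<K:\|\lambda_k\|_\infty>\epsilon\}.$$

### B. The Descent Condition

The analysis in [1] rests on the inequality

$$\lambda^\top\big(V(\Phi(\lambda))-c\big)\ge0.\tag{3}$$

There it is applied to the expected reward of a rollout, whatever its starting state. Averaging over the stationary distribution turns that form into (3). The following instance of the Gale–Nikaido–Debreu lemma [15] shows that (3) never reaches into the duality gap.

**Proposition 1.** Suppose that $\Phi$ is continuous and satisfies (3) on a simplex $\{\lambda\ge0:\|\lambda\|_1=R\}$, with $R>0$. Then $V(\Phi(\lambda^\star))\ge c$ for some $\lambda^\star$.

*Proof.* Put $z(\lambda)=c-V(\Phi(\lambda))$. By Brouwer's theorem, some $\lambda^\star$ equals the Euclidean projection of $\lambda^\star+z(\lambda^\star)$ onto the simplex. Hence $\lambda^\top z(\lambda^\star)\le(\lambda^\star)^\top z(\lambda^\star)\le0$ for all $\lambda$ in the simplex. Taking its vertices gives $z(\lambda^\star)\le0$. ∎

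## IV. Feasibility Analysis

### A. Main Result

We set aside the exceptional values

$$\Sigma=\{b\in V(\Theta):\dim V^{-1}(b)\ge d-1\}.$$

By semialgebraic triviality [16, Sec. 9.3], $\Sigma$ is semialgebraic and $\dim\Sigma+(d-1)\le d$. It thus has dimension at most one, and each of its points is attained by a frozen policy.

A statement holds *for slow updates* if there are $\alpha^*,T^*>0$ such that it holds for all $\alpha\le\alpha^*$ and $T_0\ge T^*$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$.

**(i)** Let $M\ge3$, and let $Q\subset\operatorname{int}\mathcal C\setminus\Sigma$ be compact. There are a Lipschitz policy $\Phi$ and $\kappa>0$ such that, for slow updates, every $c\in Q$ and every initial condition, Algorithm 1 satisfies, almost surely,

$$\limsup_{K\to\infty}\phi_K\le e^{-\kappa T_0/\alpha},\tag{4}$$

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r(S_t)\ge c-\big(\epsilon+e^{-\kappa T_0/\alpha}\big)\mathbf 1.\tag{5}$$

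For each $c\in Q$, there is a common initial value of the multipliers from which $\mathbb P(\phi_K>0)\le Ke^{-\kappa T_0/\alpha}$ for all $K$. The policy can be chosen to agree with any given Lipschitz policy outside a set of Lebesgue measure at most $\epsilon$.

**(ii)** Let $M\le2$ and $c-\epsilon\mathbf 1\notin\mathcal R_F$. For every Lipschitz policy there is $\phi^*>0$ such that, for slow updates and every initial condition, $\liminf_K\phi_K\ge\phi^*$ almost surely.

Call $c$ *sustainable* if, for every $\epsilon>0$, some Lipschitz policy run with some thresholds $\tilde c\ge c$ admits an almost sure bound on $\limsup_K\phi_K$ that vanishes as $\alpha\to0$ and $T_0\to\infty$.

**Corollary 1.** The closure of the set of sustainable thresholds is $\mathcal R_D$ if $M\ge3$, and $\mathcal R_F$ if $M\le2$. Moreover, if $M\ge3$ and $c\in\operatorname{int}\mathcal R_D$, some Lipschitz policy run with raised thresholds satisfies, for slow updates and every initial condition,

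$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r(S_t)\ge c\quad\text{a.s.}$$

The thresholds of Example 1 are therefore not sustainable. They become sustainable if we add a third reward, the indicator that agent 1 is at location 1, with requirement zero. The extra constraint asks for nothing, but its multiplier provides a third dimension in which to cycle.

**Remark 1.** The theorem concerns a fixed policy under slow updates. Part (ii) does not cover policies whose Lipschitz constant grows as $\alpha\to0$. Nor does it exclude meeting long-run averages through recurring large deficits. In part (i), the policy is built from the model, and our bound on the transient from an arbitrary start is exponential in $T_0/\alpha$. The initialization in the theorem avoids that transient.

### B. Proof of Theorem 1(i) and Supporting Results

On the time scale $t=\alpha k$, and away from the boundary, the multipliers follow

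$$\dot x=c-x-V(\Phi(x)).\tag{6}$$

If $c-\epsilon\mathbf 1\notin\mathcal R_F$, Brouwer's theorem gives a rest point $x=[c-V(\Phi(x))]_+$ of the projected dynamics with $\|x\|_\infty>\epsilon$. No policy can therefore steer all mean trajectories to small multipliers.

We instead build small traps for (6) near the origin. We then arrange that the agents' own randomization carries the multipliers into a trap far more easily than out of one.

Write $\Delta_k=\max_n\|\lambda^n_k-\lambda_k\|_\infty$, and let $\mathcal F_k$ be the history at the start of rollout $k$. The state and the multipliers form a Markov chain across rollouts. Estimates stated from rollout 0 thus also hold conditionally on $\mathcal F_k$.

**Lemma 1.** Given $\xi,H,\delta>0$, there is $\kappa>0$ such that the following holds for slow updates. Suppose that the team plays $\theta_k\in\Theta_\xi$ in rollout $k$, chosen from the past and from independent coins. Then, with probability at least $1-e^{-\kappa T_0/\alpha}$, for all $j\le\lceil H/\alpha\rceil$,

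$$\Big\|\alpha\sum_{k<j}\big(\bar r_k-V(\theta_k)\big)\Big\|_\infty\le\delta,\qquad \Delta_j\le(1-\alpha)^j\Delta_0+\delta .$$

*Proof.* See Appendix A. ∎

To bound probabilities of rare events from below, we use an auxiliary process. Fix finitely many policies $\theta^{(j)}\in\Theta_\xi$ with values $v_j$. A *schedule* is a piecewise constant function $h(t)=(h_j(t))_j\ge0$ with $|h|:=\sum_jh_j\le1$.

In the *overridden process*, an independent coin makes the whole team play $\theta^{(j)}$ in rollout $k$ with probability $h_j(\alpha k)$. Otherwise the team follows Algorithm 1. The mean dynamics become

$$\dot x=c-x-(1-|h|)\,V(\Phi(x))-\sum_jh_jv_j .\tag{7}$$

**Lemma 2.** Fix a Lipschitz policy with values in $\Theta_\xi$, a horizon $H\ge1$, a bound on the number of pieces of $h$, and $\delta>0$. Put $J=\lceil H/\alpha\rceil$. There are $\sigma\in(0,\delta)$ and $\kappa>0$ such that the following holds for slow updates, uniformly in $c$, $h$ and the initial condition.

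If $\Delta_0\le\sigma$ and the solution of (7) from $\lambda_0$ stays in $[0,1]^M$ up to time $H+1$, then

$$\max_{k\le J}\|\lambda_k-x(\alpha k)\|_\infty\le\delta,\qquad \max_{k\le J}\Delta_k\le\delta,\qquad\Delta_J\le\sigma$$

with probability at least $7/8$. If $h\equiv0$, the probability is at least $1-e^{-\kappa T_0/\alpha}$.

*Proof.* See Appendix B. ∎

The next lemma is where three dimensions are needed. A memoryless policy must read its phase from the multiplier, so the cycle cannot cross itself.

**Lemma 3.** Let $M\ge3$ and $b\in\operatorname{int}\mathcal C\setminus\Sigma$. There are a smooth periodic loop $\vartheta(\tau)\in\Theta$ and a smoothly embedded closed curve $\gamma(\tau)\in\mathbb R^M$, with the same period, such that

$$\gamma'(\tau)=b-V(\vartheta(\tau)).$$

These velocity vectors span $\mathbb R^M$.

*Proof.* The fiber $V^{-1}(b)$ is empty or semialgebraic of codimension at least two. Its complement in $\Theta$ is therefore open, dense and connected. Choose finitely many policies in this complement such that $b$ is interior to the convex hull of their values. Join them by a loop in the complement, and approximate the loop by a trigonometric polynomial $\vartheta$ on $\mathbb T=\mathbb R/\mathbb Z$.

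The function $w=b-V\circ\vartheta$ is then analytic and nowhere zero, and $0\in\operatorname{int}\operatorname{conv}w(\mathbb T)$. By analyticity, the values of $w$ on any arc span $\mathbb R^M$.

The integrals $\int_{\mathbb T}\mu w$, over smooth positive $\mu$, form a convex cone whose closure contains every $w(t)$. This cone is dense in $\mathbb R^M$ and hence equal to it. Fix $\mu>0$ with $\int_{\mathbb T}\mu w=0$. For smooth $\nu$ with $\int_{\mathbb T}\nu w=0$, define the closed curve

$$\gamma_\nu(t)=\int_0^t(\mu+\nu)\,w .$$

Choose $d_0>0$ such that $w(s)^\top w(t)>0$ whenever $s,t\in\mathbb T$ are within distance $d_0$. If $\mu+\nu>0$, distinct parameters this close have distinct images.

For any $s\ne t$, the affine map $\nu\mapsto\gamma_\nu(t)-\gamma_\nu(s)$ is onto $\mathbb R^M$. Indeed, $w$ spans on both arcs between $s$ and $t$, so the integrals of $\nu w$ on these arcs can be any pair of opposite vectors. By compactness, there is a finite-dimensional space $L$ of such functions $\nu$ on which this map is onto, for all $(s,t)$ in an open set containing the pairs at distance at least $d_0$.

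Over this open set, the triples $(\nu,s,t)$ with $\gamma_\nu(s)=\gamma_\nu(t)$ form a manifold of dimension

$$\dim L+2-M<\dim L .$$

Its projection to $L$ has measure zero. Hence $\gamma_\nu$ is injective for some small $\nu$ with $\mu+\nu>0$. Reparametrize by $d\tau=(\mu+\nu)\,dt$. ∎

We stabilize the cycle by one policy gradient step, using the displacement from the cycle as the weight vector.

**Lemma 4.** For $b$ as in Lemma 3, there are an open set $\Omega\subset\mathbb R^M$, a smooth map $\Psi:\Omega\to\Theta$, a smooth function $W:\Omega\to[0,\infty)$ with nonempty compact sublevel sets, and $\rho_b>0$, such that

$$\nabla W(y)^\top\big(b+e-V(\Psi(y))\big)<0\quad\text{whenever } 1\le W(y)\le3,\ \|e\|\le2\rho_b.\tag{8}$$

*Proof.* Let $\Omega$ be a thin open tube of constant radius around $\gamma$. Write its points as $y=\gamma(\tau)+u$ with $u\perp\gamma'(\tau)$. Both $\tau$ and $u$ are smooth functions of $y$. Define

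$$g=DV(\vartheta(\tau))^\top u,\qquad\Psi(y)=\vartheta(\tau)+g .$$

If the tube is thin enough, then $\Psi(y)\in\Theta$. Along $\dot y=b-V(\Psi(y))$, orthogonality and Taylor's formula give

$$\frac{d}{dt}\frac{\|u\|^2}{2}=u^\top\big(V(\vartheta(\tau))-V(\Psi(y))\big)=-\|g\|^2+O(\|u\|\|g\|^2)\le-\frac{\|g\|^2}{2}.$$

Consider a trajectory on which $g\equiv0$. Then $\dot y=\gamma'(\tau)$, so $\dot u=(1-\dot\tau)\gamma'(\tau)$. Also $u^\top\gamma''=-g^\top\vartheta'=0$. Differentiating $u^\top\gamma'=0$ now yields $\dot\tau=1$, and hence $\dot u=0$. The constant vector $u$ is orthogonal to every $\gamma'(\tau)$, so $u=0$.

By LaSalle's principle, $\gamma$ is asymptotically stable with basin $\Omega$. Wilson's converse Lyapunov theorem [17] (see also [12, App. A]) states that an asymptotically stable compact set admits a smooth proper function $W\ge0$ on its basin that vanishes exactly on the set and has negative derivative along the flow elsewhere. This gives (8) for $e=0$. Compactness of $\{1\le W\le3\}$ extends it to small $e$. ∎

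**Placing the traps.** Cover $Q$ by finitely many open balls $B(b_i,\rho_{b_i})$ with $b_i\in Q$. We say that trap $i$ *serves* $c$ if $c\in B(b_i,\rho_{b_i})$.

Choose finitely many policies $\theta^{(j)}$ such that the convex hull $\mathcal P$ of their values $v_j$ contains $Q$ in its interior. Choose $0<\rho\le\min(\epsilon,\min_i\rho_{b_i})$ with $\overline{B(c,3\rho)}\subset\mathcal P$ for all $c\in Q$. Set

$$O=\{x>0:\|x\|<\rho\}.$$

Take disjoint closed balls in $O$, one for each $i$. By a translation and a positive scaling of $y$, move $\{W_i\le3\}$ into the $i$th ball. This preserves (8) with the same $\rho_{b_i}$, since it only multiplies the gradient by a positive constant.

Write $U^i_l=\{W_i\le l\}$ and $U=\bigcup_iU^i_3$. Fix $\xi$ such that $\Theta_\xi$ contains the sets $\Psi_i(U_3^i)$, the policies $\theta^{(j)}$, and the range of the given policy in Theorem 1(i). Call a Lipschitz policy *admissible* if it takes values in $\Theta_\xi$ and equals $\Psi_i$ on each $U^i_3$. Such policies exist: a Lipschitz map from a compact set to $\Theta_\xi$ can be extended coordinatewise and then projected onto $\Theta_\xi$.

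If trap $i$ serves $c$ and $x\in O$, then $e=c-b_i-x$ satisfies $\|e\|\le2\rho_{b_i}$. By (8), for every admissible policy, the sets $U^i_1,U^i_2,U^i_3$ are forward invariant under (6). The flow also carries $U^i_3$ into $U^i_1$ within a time $H_1\ge1$ that is independent of $i$, $c$ and the policy.

The next lemma makes the traps arbitrarily cheap to reach without altering them.

**Lemma 5.** For every $\beta>0$, there are an admissible policy and $H_2>0$ with the following property. For every $c\in Q$ and $x_0\in X:=[0,1]^M\setminus O$, some schedule with $\int|h|\le\beta$ steers (7), inside $[0,1]^M$, from $x_0$ to a set $U^i_3$ serving $c$ by time $H_2$. The number of pieces of the schedule is bounded uniformly. The policy agrees with the given one outside a set of measure at most $\epsilon$.

*Proof.* *Step 1: a path.* Fix $(x_0,c)\in X\times Q$, a trap $i$ serving $c$, and $z_0\in O$. Follow $\dot x=z_0-x$ until just after entering $O$, before touching any of the balls. The set $O$ with the other traps' balls removed is open and connected. Continue inside it along a polygon, at speed $\rho$, until the first contact with $U^i_3$. Finish with a very short segment ending in the interior of $U^i_3$.

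The resulting path $\bar x$, defined on some interval $[0,\bar H]$, satisfies $\dot{\bar x}=z(t)-\bar x$ with $\|z(t)\|\le2\rho$. Choose $t_0\in(0,\beta/3)$ within its first leg. On $[t_0,\bar H]$ the path has three properties:

- it stays in the open cube;
- it spends less than $\beta/3$ time in $U$;
- it ends in the interior of $U^i_3$.

All three persist under uniformly small perturbations. For the second, this holds because $U$ is closed.

*Step 2: a zigzag.* Choose $a\in(0,1/3]$ with $a\bar H<\beta/3$, and put $\tilde v_j=(1-a)v_j+ac$. The convex hull of these points contains $\overline{B(c,2\rho)}$, and hence contains $c-z(t)$.

Split $[t_0,\bar H]$ into short intervals. On each, replace $c-z(t)$ by a piecewise constant function $\tilde v(t)$ with the same average and with values among the $\tilde v_j$. If the intervals are short enough, the solution of

$$\dot x=c-x-\tilde v(t),\qquad x(t_0)=\bar x(t_0),$$

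is uniformly close to $\bar x$ and retains the three properties. Each piece of this zigzag is a straight segment aimed at $c-\tilde v_j$. Label that piece $j$.

Choose a neighborhood of $(x_0,c)$ in $X\times Q$ whose points $(x_0',c')$ satisfy the following conditions:

- trap $i$ serves $c'$, and $\|c'-c\|\le a\rho$;
- the vector $z'$ defined by $z'+e^{-t_0}(x_0'-z')=\bar x(t_0)$ has $\|z'\|\le2\rho$.

Finitely many such neighborhoods cover $X\times Q$. Keep only their zigzags.

*Step 3: the policy.* Go through the pieces of each zigzag in chronological order. Perturb the value $\tilde v$ of each piece by less than its $a\rho$, and by little enough to retain the three properties. We can do so in such a way that every segment is nondegenerate and no two segments, from any of the zigzags, are parallel.

Only finitely many points now lie on two segments, and each zigzag spends zero time at them. For each zigzag we can therefore choose finitely many disjoint closed time intervals, each inside one piece, on which it avoids these points and $U$. We choose them to cover all but $\beta/3$ of $[t_0,\bar H]$. Call their images *tracks*.

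The tracks are pairwise disjoint compact segments that do not meet $U$. Set $\Phi=\theta^{(j)}$ on each track labeled $j$, and $\Phi=\Psi_i$ on $U^i_3$. This map is Lipschitz, so it extends to an admissible policy. The set on which it is prescribed is compact and has measure less than $\epsilon$. A Lipschitz cutoff blends the extension with the given policy outside a small neighborhood of that set.

*Step 4: the schedule.* Let $(x_0',c')$ lie in the neighborhood of $(x_0,c)$. On $[0,t_0]$, choose $|h|=1$ with $\sum_jh_jv_j=c'-z'\in\mathcal P$. The solution moves along the segment from $x_0'$ to $\bar x(t_0)$.

To follow a piece with label $j$ and perturbed value $\tilde v$, the total value subtracted in (7) must be

$$\tilde v+c'-c=(1-a)v_j+av',\qquad\text{where }\|v'-c\|\le2\rho .$$

Here $v'\in\mathcal P$. Off the zigzag's own tracks, produce this total with $|h|=1$. On its tracks we have $V(\Phi(x))=v_j$, so $|h|=a$ suffices. Thus $\int|h|\le t_0+\beta/3+a\bar H\le\beta$. ∎

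We now prove Theorem 1(i). The order of the choices matters, since the cost of leaving a trap must be fixed before $\beta$.

**Leaving a trap.** Choose $\delta_1>0$ such that, in the maximum norm, the closed $2\delta_1$-neighborhood of each $U^i_1$ lies in $U^i_2$, and that of each $U^i_2$ lies in $U^i_3$. Apply Lemma 2 to one fixed admissible policy, with $h\equiv0$, horizon $H_1$ and accuracy $\delta_1$. Call the resulting constants $\sigma_1$ and $\kappa_1$, and put $J_1=\lceil H_1/\alpha\rceil$.

Let $L_k$ be the event that $\Delta_k\le\sigma_1$ and $\lambda_k\in U^i_2$ for some trap $i$ serving $c$. On $L_k$, with conditional probability at least $1-e^{-\kappa_1T_0/\alpha}$, the reference multiplier and all copies remain in $U^i_3$ for $J_1$ rollouts, and $L_{k+J_1}$ occurs.

This event involves the policy only through its restriction to $U$. The same bound therefore holds for *every* admissible policy. Starting all multipliers at one point of $U^i_2$ and taking a union bound proves the claim about initialization.

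**Entering a trap.** Choose $\beta$ with $4N\beta\log(1/\xi)\le\kappa_1$, and let $\Phi$ be the policy of Lemma 5. Fix an integer $n_0$ with $n_0H_1\ge H_2+H_1$, and put $J=n_0J_1$.

Suppose that $\lambda_0\in X$. Take its schedule from Lemma 5, with $h=0$ after the trap is reached. The solution of (7) then lies in $U^i_1$ at time $\alpha J$. Apply Lemma 2 with horizon $n_0H_1+1$ and accuracy $\sigma_1$. It gives $\sigma_2>0$ such that, if $\Delta_0\le\sigma_2$, the overridden process satisfies $L_J$ with probability at least $7/8$.

The number of overrides is a sum of independent indicators with mean at most $\beta/\alpha+O(1)$. For small $\alpha$, it is at most $2\beta/\alpha$ with probability at least $7/8$.

Attach the same coins to the true process, which ignores them. The probabilities of a finite history under the two processes then differ only in the action probabilities of overridden rollouts. Each such rollout contributes a factor of at least $\xi^{NT_0}$ under the true process, and at most one under the overridden process. Hence the true process satisfies

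$$\mathbb P(L_J)\ge\tfrac34\,\xi^{2NT_0\beta/\alpha}\ge\tfrac34\,e^{-\kappa_1T_0/(2\alpha)}=:p_{\rm in}.$$

**Counting.** Let $Y_k$ be the event that $\lambda_k\in X$ and $\Delta_k\le\sigma_2$. It is disjoint from $L_k$. With $p_{\rm out}=n_0e^{-\kappa_1T_0/\alpha}$, we have shown that

$$\mathbb P(L_{k+J}\mid\mathcal F_k)\ge(1-p_{\rm out})\mathbb 1_{L_k}+p_{\rm in}\mathbb 1_{Y_k}.\tag{9}$$

For any events $E_k\in\mathcal F_k$ and any fixed $J$, the martingale strong law, applied along residue classes modulo $J$, gives

$$\frac1K\sum_{k<K}\big(\mathbb 1_{E_{k+J}}-\mathbb P(E_{k+J}\mid\mathcal F_k)\big)\to0\quad\text{a.s.}\tag{10}$$

The sums of $\mathbb 1_{L_{k+J}}$ and of $\mathbb 1_{L_k}$ over $k<K$ differ by at most $J$. Averaging (9) thus shows that the upper frequency of $Y_k$ is at most $p_{\rm out}/p_{\rm in}$ almost surely.

Next, apply Lemma 1 with $H=\log(2/\sigma_2)$ and $\delta=\sigma_2/2$. Together with (10), it bounds the upper frequency of $\{\Delta_k>\sigma_2\}$ by $e^{-\kappa_2T_0/\alpha}$, for some $\kappa_2>0$. Since $\|\lambda_k\|_\infty>\epsilon$ implies $\lambda_k\in X$,

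$$\limsup_K\phi_K\le\tfrac43n_0\,e^{-\kappa_1T_0/(2\alpha)}+e^{-\kappa_2T_0/\alpha}\quad\text{a.s.}$$

For slow updates, this gives (4) with any fixed $\kappa<\min(\kappa_1/2,\kappa_2)$. Finally, (2) and $\lambda_k\le\mathbf 1$ give (5). ∎

### C. Proofs of Theorem 1(ii) and Corollary 1

*Proof of Theorem 1(ii).* Since $\mathcal R_F$ is closed, there is $\epsilon'\in(\epsilon,1)$ with $c-\epsilon'\mathbf 1\notin\mathcal R_F$. Put

$$\Lambda=[0,\epsilon']^M,\qquad f(x)=c-x-V(\Phi(x)),\qquad g=[f]_+ .$$

If $g(x)=0$ at some $x\in\Lambda$, then $V(\Phi(x))\ge c-\epsilon'\mathbf 1$, which is impossible. Hence $g^\top f=\|g\|^2\ge\nu$ on $\Lambda$ for some $\nu>0$.

Fix a small $\zeta>0$. Choose $I$ such that any $I+1$ points of $\Lambda$ include two within distance $\zeta^2$. For $\alpha\le\zeta^2$, set $k_0=\lceil\alpha^{-1}\log(1/\zeta)\rceil$ and

$$x_i=\lambda_{k_0+i\lceil\zeta/\alpha\rceil},\qquad i=0,\dots,I.$$

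Work on the event of Lemma 1, with $\delta=\zeta^2$ and a horizon covering these rollouts. There $\Delta_k\le2\zeta$ for $k\ge k_0$. Each coordinate of $\lambda_k$ moves by at most $2\alpha$ per rollout. Dropping the projection in (1) therefore gives

$$x_{i+1}-x_i\ge\zeta f(x_i)-C\zeta^2\mathbf 1,\qquad\|x_{i+1}-x_i\|\le C\zeta,$$

with $C$ independent of $\zeta$.

Suppose that all the $x_i$ lie in $\Lambda$. Choose $i<j$ with $\|x_i-x_j\|\le\zeta^2$, and close the polygon $x_i,\dots,x_j$ by replacing $x_j$ with $x_i$. The field $g$ is nonnegative and Lipschitz. If $\zeta$ is small enough, every edge vector $e$ and every point $y$ of that edge satisfy

$$g(y)^\top e\ge\nu\zeta-C'\zeta^2>0.\tag{11}$$

For $M=1$, all edges then point to the right, so the polygon cannot close.

For $M=2$, (11) prevents consecutive edges from pointing in opposite directions. Following the polygon until it first meets itself thus yields a simple closed polygon that still satisfies (11). At each vertex $y$, both edge directions lie in the open half-plane $\{e:g(y)^\top e>0\}$, which does not contain $-\mathbf 1$.

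Measure directions by angles in $(-3\pi/4,5\pi/4)$. Each exterior angle is then the difference of two consecutive edge angles, so the exterior angles sum to zero. But the exterior angles of a simple closed polygon sum to $\pm2\pi$ [18], a contradiction.

Hence $\|x_i\|_\infty>\epsilon'$ for some $i$. From that rollout on, $\|\lambda_k\|_\infty>\epsilon$ for at least $(\epsilon'-\epsilon)/(2\alpha)$ rollouts. For some constant $H$, every block of $\lceil H/\alpha\rceil$ rollouts therefore contains this many violations with conditional probability at least $1/2$. The martingale strong law completes the proof. ∎

*Proof of Corollary 1.* Let $M\ge3$ and $c\in\operatorname{int}\mathcal R_D$. The set $\operatorname{int}\mathcal C\setminus\Sigma$ is dense in $\overline{\mathcal C}$, so it contains some $\tilde c>c$. Theorem 1(i) with $Q=\{\tilde c\}$ shows that $c$ is sustainable. Taking $2\epsilon\mathbf 1\le\tilde c-c$ in (5) gives exact feasibility.

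Conversely, by (13) in Appendix A and the martingale strong law, all limit points of the average reward lie within $O(1/T_0)$ of $\overline{\mathcal C}$ almost surely. Together with (2), this places every sustainable $c$ in $\mathcal R_D$.

For $M\le2$, Theorem 1(ii) places every sustainable $c$ in $\mathcal R_F$. If $c\le V(\theta)$, take $\Phi\equiv\theta$ and $\tilde c=V(\theta)$. The copies then play no role, and (6) becomes $\dot x=-x$. Lemma 2 and (10) show that $c$ is sustainable. ∎

## V. Multi-Agent Assignment

We now measure the gain from cycling in a finite version of the patrolling problem of [1]. Each agent walks on its own finite connected graph of locations, choosing at each step to stay or to move to a neighbor. There are $M$ disjoint regions, and reward $m$ is one when some agent is in region $m$. Every region is reachable by some agent, and every agent can reach a location outside all regions.

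The walks are independent, irreducible and aperiodic, so Assumption 1 holds. If $q_{nm}$ is the stationary probability that agent $n$ is in region $m$, then

$$V_m=1-\prod_n(1-q_{nm}).\tag{12}$$

Lazy Metropolis walks realize every positive stationary distribution. Thus $\overline{V(\Theta)}$ consists of all vectors (12) with $q\ge0$ supported on reachable pairs and $\sum_mq_{nm}\le1$. It contains zero and the unit vectors, so Assumption 2 holds.

The set $\overline{\mathcal C}$ is the convex hull of the reward vectors of all joint positions. No controller, even a centralized one, can meet thresholds outside $\mathcal R_D$. When every agent can reach every region, $\overline{\mathcal C}=\{c\in[0,1]^M:\|c\|_1\le N\}$. For $M\ge3$, Corollary 1 then gives exact almost sure feasibility whenever

$$\|c\|_\infty<1,\qquad\|c\|_1<N .$$

Frozen policies fall short by a constant factor. The loss is a form of the price of miscoordination [19].

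**Proposition 2.** (a) If $\frac34\mathbf 1\in\mathcal R_F$, then $M\le N\log_4(16/3)<1.208N$.

(b) For every reachability pattern, $\frac34\overline{\mathcal C}\subset\mathcal R_F$. No larger constant works for all patterns.

*Proof.* See Appendix C. ∎

For instance, let $N=13$ agents reach all of $M=16$ regions, and take $c=\frac34\mathbf 1$. Then $\|c\|_1=N-1$, which is within the range considered in [1]. By Propositions 1 and 2(a), no Lipschitz policy satisfies the descent condition (3) for this instance. By Corollary 1, a Lipschitz policy run with Algorithm 1 nevertheless meets these thresholds almost surely.

## VI. Conclusion

We have determined the thresholds that Lipschitz state-augmented policies can sustain under slow dual updates over a stochastic graph. With three or more constraints, cycling multipliers close the duality gap of product policies. With fewer, they sustain nothing beyond the frozen region. The gain cannot be certified by the usual descent condition, and we obtain it from limit cycles instead.

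The feasible policy may differ from a trained one only on an arbitrarily small set of multipliers. A training objective averaged over uniformly sampled multipliers therefore barely distinguishes the two. Learning such policies from data, shortening the transient from arbitrary initial conditions, and treating continuous state spaces remain open.

## Appendix

### A. Proof of Lemma 1

Let $P_\theta$ be the transition matrix under $\theta$. By Assumption 1, the Poisson equation $r-V(\theta)=\psi_\theta-P_\theta\psi_\theta$ has a solution that is continuous in $\theta$. Its entries are bounded by some $C_\xi>0$ on $\Theta_\xi$. Writing $\psi=\psi_{\theta_k}$ and summing over the times $t$ of rollout $k$,

$$T_0\big(\bar r_k-V(\theta_k)\big)=\sum_t\big(\psi(S_{t+1})-P_{\theta_k}\psi(S_t)\big)+\psi(S_{kT_0})-\psi(S_{(k+1)T_0}).\tag{13}$$

Put $J=\lceil H/\alpha\rceil\le(H+1)/\alpha$. The boundary terms contribute at most $2C_\xi(H+1)/T_0$ to the sum in the lemma. This is below $\delta/2$ for large $T_0$. The other terms are martingale differences bounded by $2C_\xi$. By the maximal Azuma inequality, their contribution exceeds $\delta/2$ for some $j\le J$ with probability at most

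$$2M\exp\Big(-\frac{\delta^2T_0}{32C_\xi^2(H+1)\alpha}\Big).$$

For the gossip error, fix a walk in $G$ that goes twice around a spanning tree. For every ordered pair of agents, it visits the first before the second. Scan rollout $k$ backward in time. Wait until the last edge of the walk is present, then for an earlier step at which the preceding edge is present, and so on. Let $Z_k$ be the number of steps scanned, or $T_0$ if the scan does not finish.

Every reward generated before the last $Z_k$ steps reaches every agent. Since the projection is nonexpansive,

$$\Delta_{k+1}\le(1-\alpha)\Delta_k+\alpha Z_k/T_0 .$$

The $Z_k$ are independent, and each is stochastically dominated by a sum of $4N$ geometric variables. Hence $\mathbb E\,e^{sZ_k}\le e$ for some $s>0$ depending only on $N$ and $p$. It follows that

$$\mathbb P\Big(\frac\alpha{T_0}\sum_{k<J}Z_k>\delta\Big)\le\exp\Big(\frac{H+1-s\delta T_0}{\alpha}\Big).$$

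Adding the two failure probabilities proves the lemma for large $T_0$. ∎

### B. Proof of Lemma 2

Let $\sigma\le\delta/2$, and apply Lemma 1 with accuracy $\sigma/2$. On its event, $\Delta_k\le2\sigma$ for $k\le J$, and $\Delta_J\le\sigma/e+\sigma/2\le\sigma$.

The martingale $\alpha\sum_{k<j}\big(V(\theta_k)-\mathbb E[V(\theta_k)\mid\mathcal F_k]\big)$ accounts for the coins. It vanishes if $h\equiv0$. Otherwise its variance is $O(\alpha)$, so by Kolmogorov's inequality it stays within $\sigma$ of zero with probability tending to one as $\alpha\to0$. Work on both events.

Put $y_j=\lambda_0+\alpha\sum_{k<j}(c-\lambda_k-\bar r_k)$. Induction on (1) gives, componentwise,

$$\lambda_j=y_j+\max_{i\le j}[-y_i]_+ .$$

Let $e_j=\|\lambda_j-x(\alpha j)\|_\infty$. Since $x\ge0$, comparison with the integral form of (7) yields

$$e_j\le2\max_{i\le j}\|y_i-x(\alpha i)\|_\infty\le C(\sigma+\alpha)+C\alpha\sum_{k<j}e_k .$$

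Here $C$ depends only on the model, $H$, the number of pieces of $h$, and the Lipschitz constants of $\Phi$ and of $V$ on $\Theta_\xi$. Gronwall's inequality gives $e_j\le C(\sigma+\alpha)e^{C(H+1)}$. This is at most $\delta$ when $\sigma$ and $\alpha$ are small. ∎

### C. Proof of Proposition 2

(a) By (12), every region must satisfy $\sum_n\log_4\frac1{1-q_{nm}}\ge1$. This remains true after truncating each $q_{nm}$ at $3/4$.

For one agent, the convex function $\sum_m\log_4\frac1{1-q_m}$ attains its maximum over $\{0\le q_m\le3/4,\ \sum_mq_m\le1\}$ at a vertex. A vertex has at most two nonzero entries, equal to $3/4$ and $1/4$. The maximum is thus at most $\log_4(16/3)$. Summing over agents proves (a).

(b) We use forest rounding, as in budgeted allocation [20]. Let $c\in\overline{\mathcal C}$. Consider the nonempty polytope of matrices $y\ge0$ supported on reachable pairs, with row sums at most one and column sums $c_m$. The support of an extreme point is a forest, since a cycle could be perturbed with alternating signs.

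Root each nontrivial tree at a region, and set

$$q_{nm}=\tfrac34y_{nm}+\tfrac14\mathbb 1[m\text{ is the parent of }n].$$

The row sums of $q$ are at most one. A region with $k\ge1$ neighbors has at least $k-1$ children, so $\sum_nq_{nm}\ge\frac34c_m+\frac{k-1}4$.

For $u,v\in[0,1]$, we have $1-(1-u)(1-v)\ge\min(u+v-\frac14,\frac34)$. Indeed, $uv\le\frac14$ if $u+v\le1$, and $(1-u)(1-v)\le\frac14$ otherwise. Induction on $k$ gives

$$V_m\ge\min\Big(\sum_nq_{nm}-\frac{k-1}4,\ \frac34\Big)\ge\frac34c_m .$$

For sharpness, take regions $0,\dots,N$, and let agent $n$ reach only regions $n-1$ and $n$. Leaving each region uncovered in turn shows that $\frac N{N+1}\mathbf 1\in\overline{\mathcal C}$.

Suppose that a vector (12) exceeds $3/4$ in every coordinate, and write $q_n=q_{nn}$. Region 0 forces $q_1<1/4$. For $1\le n<N$, region $n$ forces $(1-q_n)q_{n+1}<1/4$. By induction, $q_n\le1/2$ for all $n$, so region $N$ is covered at most half the time. This is a contradiction. The constant is therefore at most $\frac34\cdot\frac{N+1}N$ for every $N$. ∎
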